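# Approximating the Efficient Frontier of Bilevel Multiobjective Fractional Programs with a Strongly Convex Follower

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a bilevel multiobjective fractional program whose $p$ numerators depend on the response of a follower with $d$ variables. The leader's feasible set is compact and convex, the numerators are convex in the leader's variable and smooth in the response, and the denominators are affine and positive. The follower minimizes, over a fixed polyhedron, a smooth strongly convex function whose gradient is affine in the leader's variable. Such a problem need not be quasiconvex. We prove, without constraint qualifications, that its whole efficient frontier is generated within $\varepsilon$ by interpolating the solutions of $O(\varepsilon^{-(p-1+d+q)/2})$ convex programs fixed in advance, where $q+1$ is the number of distinct denominators. For a common denominator this is the square root of the cost of grid search, and the exponent is optimal in a first-order oracle model. With two objectives, two denominators and sufficiently large $d$, no algorithm in that model attains the exponent $(d+1)/2$.

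**Keywords** Bilevel programming · Multiobjective fractional programming · Efficient frontier · Global optimization · Oracle complexity

## 1 Introduction

In a bilevel program, the outcome of the leader's decision depends on a second optimization problem, solved by a follower [1]. Laghdir [2] studied multiobjective fractional problems in which the follower acts only through its optimal value. Under his convexity and monotonicity hypotheses, Dinkelbach's transformation leads to a convex problem, and efficiency is characterized without constraint qualifications. He names solution methods as the intended use of this theory.

Often the leader depends on the follower's *response* and not only on its value. Revenue depends on the demand that prices induce, and a validation loss depends on the model fitted to reweighted data. Convexity is then lost, and multiplier conditions no longer certify efficiency. We ask how much work is needed to find the whole efficient frontier in this situation.

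For general problems with $p$ bounded objectives, an $\varepsilon$-approximation uses of order $\varepsilon^{-(p-1)}$ points; see [3] for the multiplicative version. For convex problems the order falls to $\varepsilon^{-(p-1)/2}$. This square-root law goes back to Dudley [4] and is attained by the algorithms in [5, 6]. Numerical procedures for linear ratios are discussed in [7]. For one nonconvex objective, the closest result known to us is due to Vavasis [8]: a quadratic program with $d$ negative eigenvalues is approximated by $O(\varepsilon^{-d/2})$ convex programs. Global methods for bilevel problems also exist [9]. However, the standard bounding schemes that subdivide only some of the variables are in general of first order, and their second-order analysis uses separability [10].

In this paper we consider the problem

$$(\mathcal{BMFP})\quad \text{v-}\min\Big\{r(x):=\Big(\frac{f_1(x,y(x))}{g_1(x)},\dots,\frac{f_p(x,y(x))}{g_p(x)}\Big):x\in A\Big\},$$

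where $A\subseteq\mathbb R^m$ and $y(x)$ solves

$$(\mathcal{FP}_x)\quad \min\{f(x,y):y\in B\},\qquad B\subseteq\mathbb R^d .$$

Here $A$ is compact and convex, $B$ is a polyhedron, each $f_i$ is convex in $x$ and smooth in $y$, and each $g_i$ is affine and positive. The function $f(x,\cdot)$ is smooth and strongly convex, and $\nabla_yf$ is affine in $x$. Let $q+1$ be the number of distinct denominators. Under these hypotheses, made precise in Section 2, we prove the following.

- The frontier is generated within $\varepsilon$ by $O(\varepsilon^{-(p-1+d+q)/2})$ independent convex programs (Theorem 3). The constant does not depend on $m$. No separability, smoothness in $x$, constraint qualification or strict complementarity is needed.
- For $q=0$, the first-order oracle complexity in fixed dimension $m\ge p-1+d$ is $\varepsilon^{-(p-1+d)/2}$ up to a logarithm. The lower bound already holds for $B=\mathbb R^d$ (Corollary 1 and Theorem 4).
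- For $p=2$, $q=1$ and large $d$, this law is false by a power of $\varepsilon$ (Theorem 5). Thus the fractional structure has a cost that no reformulation can remove.

The upper bound places a grid on a linear combination of the response and its multiplier, in the manner of Minty's parametrization [11]. The follower's constraints are treated with Robinson's normal map [12] and a theorem of Browder [13]. The construction for Theorem 5 borrows the idea of superposed corrugations from convex integration [14], and was also suggested by the rough vertical curves of [15].

Section 2 gives the hypotheses and the tools we cite. Section 3 constructs convex majorants for functions of an implicitly defined response. Section 4 applies them to $(\mathcal{BMFP})$, and Section 5 proves the lower bounds.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean and operator norms, $\mathbf 1:=(1,\dots,1)$, and $\Delta_p$ for the probability simplex of $\mathbb R^p$. Vector inequalities are componentwise. For a closed convex set $\Omega$, we denote by $P_\Omega$, $N_\Omega$ and $\sigma_\Omega$ its projection, normal cone and support function. A map $W$ is called *strongly monotone* if $\langle W(z)-W(z'),z-z'\rangle\ge|z-z'|^2$ for all $z,z'$. Throughout, $0<\varepsilon\le1$.

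Put $V:=\nabla_yf$ and fix $M\ge1$. Our standing hypotheses are the following.

- **(H1)** $A$ is nonempty, compact and convex, and $B$ is a nonempty polyhedron, possibly $\mathbb R^d$.
- **(H2)** $f_i$ and $V$ are continuous on $A\times\mathbb R^d$. For every $y$, $f_i(\cdot,y)$ is convex and $V(\cdot,y)$ is affine.
- **(H3)** For every $x\in A$, the maps $f_i(x,\cdot)$ and $V(x,\cdot)$ have $M$-Lipschitz derivatives, and their values and derivatives at $0$ have norm at most $M$. Moreover, $V(x,\cdot)$ is $M$-Lipschitz and strongly monotone.
- **(H4)** Each $g_i$ is affine with $1\le g_i\le M$ on $A$.

The response $y(x)$ is the unique solution of $-V(x,y)\in N_B(y)$. For any $y_0\in B$, strong monotonicity gives $|y(x)-y_0|\le|V(x,y_0)|$.

*Remark 1* If the numerators are nonnegative, continuous concave denominators with values in $[1,M]$ are covered too. Replace each distinct $g_i(x)$ by a new variable $t_i$ with $1\le t_i\le g_i(x)$; the frontier does not change. In this way the problem of [2], when its feasible set is compact, becomes the case $d=0$ after scaling.

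**Definition 1** Let $\mathcal U:=r(A)+\mathbb R^p_+$. A set $\mathcal V\subseteq\mathbb R^p$ is an *$\varepsilon$-frontier* if

$$\mathcal U+\varepsilon\mathbf 1\subseteq\mathcal V+\mathbb R^p_+\subseteq\mathcal U-\varepsilon\mathbf 1 .$$

**Definition 2** Fix $m,p,d,q,M,B$. Consider the instances satisfying (H1)–(H4) with $f_i(x,y)=\varphi_i(x)+\psi_i(x,y)$, where $\varphi_i:\mathbb R^m\to\mathbb R$ and $\psi_i(\cdot,y)$ are convex and $|\varphi_i|\le M$ on $A$. All data except $\varphi=(\varphi_1,\dots,\varphi_p)$ are known. An oracle call at $x$ returns $\varphi(x)$ and a subgradient of each $\varphi_i$, chosen by the oracle. We denote by $\mathcal N(\varepsilon)$ the least number of calls with which a randomized algorithm finds an $\varepsilon$-frontier with probability at least $2/3$, for every instance and oracle.

We use two known results.

**Theorem 1** ([13]) *Let $\Omega\subseteq\mathbb R^k$ be nonempty, compact and convex, and let $\Phi:[0,1]\times\Omega\to\Omega$ be continuous. Then $\{(t,\omega):\Phi(t,\omega)=\omega\}$ has a connected subset that meets both $\{0\}\times\Omega$ and $\{1\}\times\Omega$.*

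**Proposition 1** ([16, Theorem 2.1]) *A continuous convex function with values in $[-C,C]$, $C\ge1$, on a compact convex set of dimension $m\ge1$ can be minimized within $\varepsilon$ from $O(m\ln(2C/\varepsilon))$ values and subgradients. The point returned is one of those queried.*

## 3 Convex Majorants for Functions of an Implicit Response

In this section the data are as follows.

- $X$ and $\Omega\subseteq\mathbb R^k$ are nonempty compact convex sets, and $|\omega|\le M$ on $\Omega$.
- $F:X\times\mathbb R^e\to\mathbb R^k$ and $W:X\times\mathbb R^e\to\mathbb R^e$ are continuous.
- $\langle\omega,F(\cdot,z)\rangle$ is convex for $\omega\in\Omega$, and $W(\cdot,z)$ is affine.
- $F(x,\cdot)$, $W(x,\cdot)$ and their derivatives $F_z(x,\cdot)$, $W_z(x,\cdot)$ are $M$-Lipschitz, and $|F(x,0)|,|W(x,0)|\le M$.
- $W(x,\cdot)$ is strongly monotone.

The equation $W(x,z)=0$ has a unique solution $z(x)$, and $|z-z(x)|\le|W(x,z)|$ for all $z$. Hence $z(\cdot)$ is continuous and $|z(x)|\le M$. Put $J(x):=F(x,z(x))$, so that $|J|\le2M^2$.

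Let $K:=3M^3$, $L:=3M^5$ and $Z:=\{(z,\nu)\in\mathbb R^e\times\mathbb R^e:|\nu|\le M^2\}$. For $s=(z,\nu)\in Z$ define

$$\mathcal L(x,\omega,s):=\langle\omega,F(x,z)\rangle+\langle\nu,W(x,z)\rangle,\qquad \pi(s):=z+\nu/K .$$

The function $\mathcal L$ is convex in $x$. We need two lemmas.

**Lemma 1** *For all $x\in X$, $\omega\in\Omega$ and $a\in\mathbb R^e$, there is $s\in Z$ with $\pi(s)=a$ and $\mathcal L(x,\omega,s)\ge\langle\omega,J(x)\rangle$.*

*Proof* Let $b:=a-z(x)$. If $K|b|\le M^2$, take $s=(z(x),Kb)$. Otherwise take $\nu=M^2b/|b|$ and $z=a-\nu/K$. Then $z-z(x)$ is a positive multiple of $b$, so $\langle\nu,W(x,z)\rangle\ge M^2|z-z(x)|$ by strong monotonicity. The conclusion follows because $\langle\omega,F(x,\cdot)\rangle$ is $M^2$-Lipschitz. □

Define the multiplier

$$\nu(x,\omega):=-W_z(x,z(x))^{-\top}F_z(x,z(x))^\top\omega,$$

which has norm at most $M^2$, and put $a(x,\omega):=z(x)+\nu(x,\omega)/K$.

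**Lemma 2** *For each $x$, the function $\mathcal L(x,\omega,s)-\frac L2|\omega|^2-\frac L2|\pi(s)|^2$ is concave on $\Omega\times Z$. Moreover, for $\omega,\omega'\in\Omega$ and $s'\in Z$,*

$$\mathcal L(x,\omega',s')\le\langle\omega',J(x)\rangle+\tfrac L2|\omega'-\omega|^2+\tfrac L2|\pi(s')-a(x,\omega)|^2. \tag{1}$$

*Proof* Along a segment with direction $(\dot\omega,\dot z,\dot\nu)$, the function $\mathcal L$ has a Lipschitz derivative, and almost everywhere

$$\ddot{\mathcal L}\le2M|\dot\omega||\dot z|+(M^2+M^3)|\dot z|^2+2\langle\dot\nu,W_z\dot z\rangle .$$

Since $\dot\nu=K(\dot\pi-\dot z)$, the last term is at most

$$2KM|\dot\pi||\dot z|-2K|\dot z|^2\le KM^2|\dot\pi|^2-K|\dot z|^2 .$$

Therefore

$$\ddot{\mathcal L}\le|\dot\omega|^2+(2M^2+M^3-K)|\dot z|^2+L|\dot\pi|^2\le L(|\dot\omega|^2+|\dot\pi|^2),$$

which proves concavity.

Recentre the two squares at $\omega$ and $a(x,\omega)$. This only adds an affine function. At the point $(\omega,z(x),\nu(x,\omega))$, the resulting concave function has value $\langle\omega,J(x)\rangle$ and gradient $(J(x),0,0)$. Its tangent inequality is (1). □

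Let $E$ be the linear space parallel to $\operatorname{aff}\Omega$, and let $n:=\dim E+e$. For $v=(c,a)\in E\times\mathbb R^e$ consider the convex program

$$(\mathcal P_v)\quad\min_{x\in X}\Psi_v(x),\qquad \Psi_v(x):=\max_{(\omega,s)\in\Omega\times Z}\big\{\mathcal L(x,\omega,s)-L|\omega-c|^2-L|\pi(s)-a|^2\big\}.$$

The inner problem is concave by Lemma 2. Its maximum is attained because $\mathcal L$ grows at most linearly in $z$.

Triangulate the cube $[-2M,2M]^n$ of $E\times\mathbb R^e$ with $O(\varepsilon^{-n/2})$ simplices of diameter at most $\delta:=\sqrt{\varepsilon/(4L)}$. At each vertex $v$, let $x_v$ be any $\varepsilon/2$-optimal solution of $(\mathcal P_v)$. Let $\widehat x$ be the piecewise affine interpolant of $v\mapsto x_v$, and let $\Sigma\subseteq X$ be its image.

**Theorem 2** *For every $\overline x\in X$ there is a connected set $\mathcal C\subseteq X$ that contains $\overline x$, meets $\Sigma$, and satisfies*

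$$\sigma_\Omega\big(J(x)-J(\overline x)\big)\le\varepsilon\qquad\text{for all }x\in\mathcal C .$$

*Proof* Write $\overline J:=J(\overline x)$. For $\omega\in\Omega$ put

$$c_\omega:=P_E\big(\omega-\overline J/(2L)\big),\qquad a_\omega:=a(\overline x,\omega).$$

The point $v_\omega:=(c_\omega,a_\omega)$ lies in the cube and depends continuously on $\omega$. Let $v=(c,a)$ be a vertex with $|v-v_\omega|\le\delta$.

For $\omega'\in\Omega$, the vector $b:=\omega'-\omega$ lies in $E$. Hence

$$\begin{aligned}\langle\omega',\overline J\rangle+\tfrac L2|b|^2-L|\omega'-c|^2&=\langle\omega,\overline J\rangle-L|\omega-c|^2+2L\langle c-c_\omega,b\rangle-\tfrac L2|b|^2\\&\le\langle\omega,\overline J\rangle-L|\omega-c|^2+2L|c-c_\omega|^2 .\end{aligned}$$

Also $\frac12|\pi(s')-a_\omega|^2-|\pi(s')-a|^2\le|a-a_\omega|^2$. By (1),

$$\Psi_v(\overline x)\le\langle\omega,\overline J\rangle-L|\omega-c|^2+2L|c-c_\omega|^2+L|a-a_\omega|^2 .$$

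On the other hand, for every $s\in Z$ with $\pi(s)=a_\omega$,

$$\mathcal L(x_v,\omega,s)-L|\omega-c|^2-L|a-a_\omega|^2\le\Psi_v(x_v)\le\Psi_v(\overline x)+\varepsilon/2 .$$

Since $2L\delta^2=\varepsilon/2$, the point $x=x_v$ satisfies

$$\mathcal L(x,\omega,s)\le\langle\omega,\overline J\rangle+\varepsilon\qquad\text{for all }s\in Z\text{ with }\pi(s)=a_\omega. \tag{2}$$

By (1), so does $x=\overline x$. Condition (2) is convex in $x$, so it holds at

$$x(t,\omega):=(1-t)\overline x+t\,\widehat x(v_\omega),\qquad 0\le t\le1 .$$

Put $\zeta(t,\omega):=J(x(t,\omega))-\overline J$. Lemma 1 and (2) give $\langle\omega,\zeta(t,\omega)\rangle\le\varepsilon$.

Now apply Theorem 1 to $\Phi(t,\omega):=P_\Omega(\omega+\zeta(t,\omega))$. At a fixed point we have $\zeta\in N_\Omega(\omega)$, and so $\sigma_\Omega(\zeta)=\langle\omega,\zeta\rangle\le\varepsilon$. The image under $x(\cdot,\cdot)$ of the connected set of fixed points is the required $\mathcal C$. □

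## 4 Approximation of the Efficient Frontier of $(\mathcal{BMFP})$

We first remove the denominators.

**Proposition 2** *A projective change of the leader's variable transforms $(\mathcal{BMFP})$ into a problem with the same objective vectors, all denominators equal to $1$, and follower's set $B\times\mathbb R^q$. The new problem satisfies (H1)–(H3), and its numerators are globally Lipschitz in the follower's variable. The new constants depend only on $p,d,M,B$.*

*Proof* Number the distinct denominators $g_1,\dots,g_{q+1}$, and use the Charnes–Cooper variable $\widetilde x:=(x,1)/g_1(x)$ [17]. This map is a homeomorphism onto a compact convex set, and it preserves convex hulls in both directions. If $h$ is convex (affine) in $x$, then $h/g_1$ is convex (affine) in $\widetilde x$.

Add follower variables $w\in\mathbb R^q$ and replace $V$ by

$$\Big(\frac{M\,V(x,y)}{g_1(x)},\ w_1-\frac{g_2(x)}{g_1(x)},\dots,w_q-\frac{g_{q+1}(x)}{g_1(x)}\Big).$$

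This map is affine in $\widetilde x$ and strongly monotone in $(y,w)$. The new response consists of $y(x)$, which is bounded, and of the numbers $w_k=g_{k+1}/g_1\in[1/M,M]$.

Choose smooth, nonnegative, compactly supported functions $\chi_i(y,w)$ such that, on a fixed box containing these responses, $\chi_i=1$ if $g_i=g_1$ and $\chi_i=1/w_k$ if $g_i=g_{k+1}$. The numerators $\chi_i(y,w)f_i(x,y)/g_1(x)$ have the stated properties. □

**Lemma 3** *For a nonempty closed convex set $Y\subseteq\mathbb R^d$, let*

$$W^Y(x,z):=2V(x,P_Yz)+2M^2(z-P_Yz).$$

*Then $W^Y(x,\cdot)$ is strongly monotone. The zero $z(x)$ of $W^B(x,\cdot)$ satisfies $P_Bz(x)=y(x)$.*

*Proof* Write $z-z'=b+b'$ with $b:=P_Yz-P_Yz'$. Then $\langle b,b'\rangle\ge0$, and

$$\begin{aligned}\langle W^Y(x,z)-W^Y(x,z'),z-z'\rangle&\ge2|b|^2-2M|b||b'|+2M^2\langle b,b'\rangle+2M^2|b'|^2\\&\ge|b+b'|^2 .\end{aligned}$$

The point $z=y(x)-V(x,y(x))/M^2$ projects onto $y(x)$, so it is the zero of $W^B(x,\cdot)$. □

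We can now state the main result.

**Theorem 3** *Assume (H1)–(H4) and put $n:=p-1+d+q$. There is a constant $C=C(p,d,M,B)$ with the following property. One can list in advance at most $C\varepsilon^{-n/2}$ convex programs of the form $(\mathcal P_v)$, and at most $C\varepsilon^{-n/2}$ groups of at most $n+1$ of these programs. Solve each program within $\varepsilon/C$, and let $\Sigma\subseteq A$ be the union, over the groups, of the convex hulls of their solutions. Then for every $\overline x\in A$ there is $x\in\Sigma$ with*

$$r(x)\le r(\overline x)+\varepsilon\mathbf 1 .$$

*Proof* By Proposition 2, after replacing $d$ by $d+q$ and enlarging $M$, we may assume that $g_i=1$ and that each $f_i(x,\cdot)$ is $M$-Lipschitz. Put $\varepsilon':=\varepsilon/(d+1)$.

*The list.* For each nonempty face $G$ of $B$, let $N_G$ be the normal cone of $B$ on the relative interior of $G$. The polyhedra $G+N_G$ cover $\mathbb R^d$, and $P_B=P_{\operatorname{aff}G}$ on $G+N_G$. Let $\mathcal F$ be the finite family of all nonempty faces of these polyhedra.

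Fix $\Pi\in\mathcal F$, choose $G$ with $\Pi\subseteq G+N_G$, and put $Y:=\operatorname{aff}G$. Let $T$ be the linear space parallel to $\operatorname{aff}\Pi$. We apply Section 3 with $X=A$, accuracy $\varepsilon'$, the variable $z$ ranging over $\operatorname{aff}\Pi$, and

$$W:=P_TW^Y,\qquad F:=\big(f_1(x,P_Yz),\dots,f_p(x,P_Yz),\,P_{T^\perp}W^Y(x,z)\big),$$

$$\Omega:=\Delta_p\times\{\mu\in T^\perp:|\mu|\le M\}.$$

By Lemma 3, the hypotheses of Section 3 hold with a constant depending only on $p,d,M,B$. The grid has dimension $(p-1+\dim T^\perp)+\dim T=n$. Denote the resulting objects by $z_\Pi$, $J_\Pi$ and $\Sigma_\Pi$. The groups are the vertex sets of the simplices of these grids, and $\Sigma=\bigcup_\Pi\Sigma_\Pi$.

*A merit function.* Fix $\overline x$, let $\eta:=r(\overline x)$, and define

$$Q(x,z):=\max_i\big(f_i(x,P_Bz)-\eta_i\big)+M|W^B(x,z)| .$$

Lemma 3 gives $|P_Bz-y(x)|\le|W^B(x,z)|$. Hence

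$$\max_i\big(r_i(x)-\eta_i\big)\le Q(x,z)\qquad\text{for all }z. \tag{3}$$

Moreover, whenever $z_\Pi(x)\in\Pi$,

$$Q(x,z_\Pi(x))=\sigma_\Omega\big(J_\Pi(x)-(\eta,0)\big). \tag{4}$$

*Descent through the faces.* Say that $(x,\Pi)$ has level $j$ if $z_\Pi(x)\in\Pi$ and $Q(x,z_\Pi(x))\le j\varepsilon'$. If $\Pi$ contains $z(\overline x)$, then $(\overline x,\Pi)$ has level $0$.

Suppose that $(x,\Pi)$ has level $j$, and let $\mathcal C$ be the connected set that Theorem 2 provides for the starting point $x$. By (4) and the subadditivity of $\sigma_\Omega$, the pair $(x',\Pi)$ has level $j+1$ whenever $x'\in\mathcal C$ and $z_\Pi(x')\in\Pi$.

If $z_\Pi(\mathcal C)\subseteq\Pi$, take $x'\in\mathcal C\cap\Sigma_\Pi$ and stop. Otherwise the connected set $z_\Pi(\mathcal C)$ meets the relative boundary of $\Pi$. Thus $z_\Pi(x')$ lies in a proper face $\Pi'$ for some $x'\in\mathcal C$. At this point $W^B$ is orthogonal to $T$, and hence to the directions of $\Pi'$. By uniqueness, $z_{\Pi'}(x')=z_\Pi(x')$. So $(x',\Pi')$ has level $j+1$, and we repeat the argument.

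The dimension of the face decreases at each repetition. We therefore stop at a point of $\Sigma$ with level at most $d+1$, and (3) completes the proof. □

*Remark 2* Let $\Sigma_k$ be the sets of Theorem 3 for a sequence $\varepsilon_k\to0$. Then $\overline x$ is weakly efficient if and only if no $\Sigma_k$ contains a point $x$ with $r_i(x)<r_i(\overline x)$ for all $i$. This is a sequential characterization of global weak efficiency, and the same sets serve for every $\overline x$.

**Corollary 1** $\mathcal N(\varepsilon)\le C\,m\,\varepsilon^{-(p-1+d+q)/2}\ln(2/\varepsilon)$, *where $C=C(p,d,M,B)$.*

*Proof* Apply Theorem 3 on $\{(x,t):x\in A,\ \varphi(x)\le t\le M\mathbf 1\}$, with the known numerators $t_i+\psi_i(x,y)$. This leaves $\mathcal U$ unchanged. Each $\Psi_v$ is now a known function, bounded by a constant and nondecreasing in $t$.

Setting $t=\varphi(x)$ gives a convex function of $\widetilde x$ whose value and subgradient are obtained from one oracle call. By Proposition 1, each program costs $O(m\ln(2/\varepsilon))$ calls. On the resulting set $\Sigma$ the lifted objective is known, and the set of its values is an $\varepsilon$-frontier. □

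We close this section with a case in which the mechanism is explicit.

*Example 1* Let $p=1$, $g_1=1$, $B=\mathbb R^d$ and

$$V(x,y)=H(x)y-b(x),\qquad f_1(x,y)=\varphi(x)+\langle c(x),y\rangle,$$

where $H,b,c$ are affine and $H(x)\succeq I$. Then $r=\varphi+\langle c,H^{-1}b\rangle$, which need not be quasiconvex. For $a\in\mathbb R^d$,

$$\max_y\big\{f_1(x,y)+\langle a-y,V(x,y)\rangle\big\}=r(x)+\tfrac14\big\langle a-a(x),H(x)(a-a(x))\big\rangle,$$

where $a(x):=H(x)^{-1}(b(x)-c(x))$. The left side is convex in $x$. The right side shows that it majorizes $r$, with a gap quadratic in $a-a(x)$. A grid of mesh $\sqrt\varepsilon$ in $a$ thus gives error $O(\varepsilon)$, although $H$, $b$ and $c$ are not discretized.

## 5 Lower Bounds for $(\mathcal{BMFP})$

In this section $B=\mathbb R^d$, and only $\varphi_p$ is unknown. The next lemma is a form of the usual indistinguishability argument [18].

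**Lemma 4** *Let $(h_\gamma)_{\gamma\in\Gamma}$ be a continuous family of affine functions with $\Gamma$ compact, and let $O_1,\dots,O_I$ be disjoint open proper subsets of $\Gamma$. Consider instances that differ only in $\varphi_p$: instance $0$ has $\varphi_p=\max_{\gamma\in\Gamma}h_\gamma$, and instance $k$ has $\varphi_p=\max_{\gamma\notin O_k}h_\gamma$. If $\mathcal U_k+2\varepsilon\mathbf 1\not\subseteq\mathcal U_0$ for every $k\ge1$, then $\mathcal N(\varepsilon)\ge I/3$.*

*Proof* On instance $0$, let the oracle select a maximizer $\gamma(x)$ and return the value and gradient of $h_{\gamma(x)}$. On instance $k$, let it give the same answer whenever $\gamma(x)\notin O_k$.

For some $k$, the run on instance $0$ queries a point with $\gamma(x)\in O_k$ with probability at most $\mathcal N(\varepsilon)/I$. Outside this event the two runs coincide. Since the two instances have no common $\varepsilon$-frontier, $\frac23+\frac23\le1+\mathcal N(\varepsilon)/I$. □

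**Theorem 4** *Let $q=0$, $B=\mathbb R^d$ and $m\ge n:=p-1+d\ge1$, and let $M$ be large enough in terms of $p$ and $d$. Then $\mathcal N(\varepsilon)\ge c\,\varepsilon^{-n/2}$ for some $c>0$ and all small $\varepsilon$.*

*Proof* Extra variables can be ignored, so let $m=n$. Write $x=(t,\xi)\in A:=[0,1]^{p-1}\times[0,1]^d$, and take $V=y-\xi$, $g_i=1$, $f_i=t_i$ for $i<p$, and

$$f_p=\varphi_p(x)-2\sum_it_i-|y|^2 .$$

Let $\Gamma=A$, $h_\gamma(x)=|x|^2-|x-\gamma|^2$ and $\sigma=4p\varepsilon$. Choose at least a constant multiple of $\varepsilon^{-n/2}$ disjoint open balls $O_k$ of radius $\sqrt\sigma$, with centres $(t^k,\xi^k)\in A$.

On instance $0$ we have $r_p=\phi(t):=\sum_i(t_i^2-2t_i)$. On instance $k$ we have $(t^k,\phi(t^k)-\sigma)\in\mathcal U_k$. If $t\le t^k+2\varepsilon\mathbf 1$, then

$$\phi(t)\ge\phi(t^k)-4(p-1)\varepsilon>\phi(t^k)-\sigma+2\varepsilon .$$

Thus Lemma 4 applies. □

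A second denominator allows the weight of an objective to oscillate while the slope of the frontier stays fixed. The next lemma converts such oscillations into large curvature at small scales, with bounded data. For a map $u$ and points $\xi,\xi'$ we write $\Delta u:=u(\xi')-u(\xi)$.

**Lemma 5** *There is $d_0$ such that for every $d\ge d_0$ there are $\theta,\rho,D,C>1$ with $\theta^{d-1}>\rho^2$ and the following property. For every $N\in\mathbb N$ there are continuous maps $\tau:[0,1]^d\to[-\frac12,\frac12]$ and $E,u:[0,1]^d\to\mathbb R^d$, with $|E|,|u|\le C$, such that*

$$R(\xi,\xi'):=\langle\Delta u+\Delta\tau\,E(\xi'),\Delta\xi\rangle$$

*satisfies*

(a) *$R\ge|\Delta\xi|^2/20$ always, and $R\ge\theta^N|\Delta\xi|^2/20$ when $|\Delta\xi|\le D^{-2N}$;*

(b) *$|\Delta\tau|^2\le C(\theta\rho^2)^NR$.*

*Proof* Let $S$ be a smoothed triangle wave: it is smooth and $1$-periodic, with $S(0)=0$, $|S'|\le1$ and $\int_0^1S'^2=\frac9{10}$. Let $U$ be a periodic primitive of $\frac9{10}-S'^2$. For $s>0$, to be chosen, put

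$$\rho^2:=1+s,\qquad\theta^d:=1+\tfrac32s,\qquad\alpha_k:=\tfrac53s(\theta\rho)^k,\qquad\beta_k:=\rho^{-k}.$$

Indices of coordinates and of the basis vectors $e_k$ are read modulo $d$. With $k,l$ ranging over $0,\dots,N$, define

$$w_k(\xi):=D^{-2k}S(D^{2k}\xi_k),\qquad\tau:=\sum_k\alpha_kw_k,\qquad E:=\sum_k\beta_k\nabla w_k,$$

$$u:=\sum_{i=0}^{d-1}\theta^i\xi_ie_i+\sum_k\alpha_k\beta_kD^{-2k}U(D^{2k}\xi_k)e_k-\sum_{k<l}(\alpha_l\beta_k+\alpha_k\beta_l)\,w_l\nabla w_k .$$

We take $D\ge2\theta\rho$. Then $E$ and $u$ are bounded independently of $N$, and $|\tau|\le\frac12$ if $s\le\frac3{10}$. Below, the constants in $O(\cdot)$ may depend on $s$ and $d$, but not on $D$, $N$, $\xi$ or $\xi'$.

*An identity.* Put $a_k:=\Delta w_k$, $b_k:=\langle\nabla w_k(\xi'),\Delta\xi\rangle$ and $z_k:=|\Delta\xi_k|$, so that $|a_k|,|b_k|\le z_k$. Using $\Delta(w_l\nabla w_k)=a_l\nabla w_k(\xi')+w_l(\xi)\Delta\nabla w_k$, we obtain

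$$\begin{aligned}R={}&\sum_{i=0}^{d-1}\theta^iz_i^2+\sum_k\alpha_k\beta_k\delta_k+\sum_{k<l}\alpha_k\beta_l(a_kb_l-a_lb_k)\\&-\sum_{k<l}(\alpha_l\beta_k+\alpha_k\beta_l)\,w_l(\xi)\langle\Delta\nabla w_k,\Delta\xi\rangle .\end{aligned} \tag{5}$$

Here $\delta_k$ is $z_k^2$ times the mean of $\frac9{10}-S'(t)^2+S'(t)S'(D^{2k}\xi'_k)$ over $t$ between $D^{2k}\xi_k$ and $D^{2k}\xi'_k$.

*Separation of scales.* Let $h:=|\Delta\xi|>0$. Let $j$ be the least $k$ such that $k=N$ or $D^{2k}h\ge1/D$. Then $D^{2k}h\le D^{k-j}$ for $k<j$, and $D^{-2k}\le hD^{j-k}$ for $k>j$. Consequently $|\delta_j|\le2h^2$ and

$$\begin{cases}a_k-b_k=O(hD^{k-j}),\quad\delta_k=\frac9{10}z_k^2+O(h^2D^{k-j})&(k<j),\\ a_k=O(hD^{j-k}),\quad\delta_k=O(h^2D^{j-k})&(k>j).\end{cases} \tag{6}$$

Call a term *negligible* if it is $O(\theta^jh^2/D)$.

We have $\frac9{10}\alpha_k\beta_k=\theta^{k+d}-\theta^k$. By telescoping, the first sum in (5) and the terms $k<j$ of the second give each $z_i^2$ a coefficient of at least $\theta^j$, up to negligible errors. The terms $k>j$ are negligible, and the term $k=j$ is at least $-2\cdot\frac53s\,\theta^jh^2$.

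In the fourth sum, the coefficient is $O(\theta^k(\theta\rho)^{l-k})$. Since $|w_l|\le D^{-2l}$ and $|\Delta\nabla w_k|=O(\min\{1,D^{2k}h\})$, the remaining factor is $O(h^2D^{-2(l-k)}\min\{1,D^{j-k}\})$. So this sum is negligible.

In the third sum, $\alpha_k\beta_l=\frac53s\,\theta^k\rho^{k-l}$. By (6), the pairs with $l<j$ are negligible, because

$$a_kb_l-a_lb_k=(a_k-b_k)b_l-(a_l-b_l)b_k .$$

So are the pairs with $k>j$, and the products $a_lb_k$ with $l>j$. What remains is at most $\frac53s\,\theta^jP_-(P_++h)$ in absolute value, where

$$P_\pm:=\sum_{i\ge0}\rho^{-i}z_{j\pm i}.$$

The sum $P_-+P_+$ is a linear form in $(z_0,\dots,z_{d-1})$. Its norm $\kappa_d$ does not depend on $j$, and

$$\kappa_d^2\to4+2\sum_{i\ge1}\rho^{-2i}=4+\frac2s\qquad(d\to\infty).$$

Since $P_-(P_++h)\le\frac14(P_-+P_++h)^2$, we conclude that

$$R\ge\theta^jh^2\Big(1-\tfrac53s\big(2+\tfrac14(\kappa_d+1)^2\big)-O(1/D)\Big).$$

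*Choice of constants.* As $d\to\infty$ and then $s\to0$, the quantity $\frac53s(2+\frac14(\kappa_d+1)^2)$ tends to $\frac56$. Fix $s$ small and then $d_0$ large, so that for $d\ge d_0$ this quantity is at most $\frac9{10}$ and

$$\theta^{d-1}=(1+\tfrac32s)^{1-1/d}>1+s=\rho^2 .$$

Given $d$, take $D$ so large that $R\ge\theta^jh^2/20$. This proves (a), because $j=N$ when $h\le D^{-2N}$. Finally, (6) gives $|\Delta\tau|=O((\theta\rho)^jh)$, which proves (b). □

**Theorem 5** *Let $p=2$, $q=1$, $d\ge d_0$, $B=\mathbb R^d$ and $m\ge3d+3$, and let $M$ be large enough in terms of $d$. There are $b,c>0$, depending only on $d$, such that for all small $\varepsilon$,*

$$\mathcal N(\varepsilon)\ge c\,\varepsilon^{-(d+1)/2-b}.$$

*Proof* Let $\sigma:=21\varepsilon$, and let $N$ be the largest integer with $40\sigma\le D^{-4N}$. Take $\tau,E,u,C$ from Lemma 5, and put

$$\Lambda:=72C(\theta\rho^2)^N,\qquad\lambda:=1-\tau,\qquad\eta(t):=\big(t,\,-2t-\tfrac12\Lambda t^2\big).$$

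*The instance.* The leader's variable is $x=(\zeta,G,s_1,s_2,c_1,c_2)$, with $\zeta,c_1,c_2\in\mathbb R^d$ and $G,s_1,s_2\in\mathbb R$. Take

$$V=y-\zeta,\qquad\psi_i=s_i+\langle c_i,y\rangle,\qquad\varphi_1=0,\qquad g_1=G,\qquad g_2=1 .$$

For $\gamma=(\xi,t)\in\Gamma:=[0,1]^d\times[0,1/\Lambda]$, let $x_\gamma$ be the point with

$$\zeta=\xi,\qquad G=\frac{2+\Lambda t}{\lambda(\xi)},\qquad c_1=-E(\xi),\qquad c_2=\lambda(\xi)E(\xi)-u(\xi),$$

$$s_1=Gt-\langle c_1,\xi\rangle,\qquad s_2=\eta_2(t)-\langle c_2,\xi\rangle .$$

Let $A$ be the convex hull of these points. It is compact and bounded independently of $\varepsilon$, and $1\le G\le6$ on $A$. By construction, $r(x_\gamma)=\eta(t)+(0,\varphi_2(x_\gamma))$.

Define affine functions of $x$ by

$$\ell_\gamma(x):=\lambda(\xi)\big(\psi_1(x,\xi)-tG\big)+\psi_2(x,\xi)-\eta_2(t)-\langle u(\xi),\zeta-\xi\rangle .$$

Let $\gamma'=(\xi',t')$, $\Delta t:=t'-t$ and $G':=g_1(x_{\gamma'})$. Since $\lambda(\xi)G'=2+\Lambda t'+G'\Delta\tau$, substitution gives

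$$\ell_\gamma(x_{\gamma'})=\tfrac12\Lambda(\Delta t)^2+G'\Delta\tau\,\Delta t+R(\xi,\xi')\ge\tfrac14\Lambda(\Delta t)^2+\tfrac12R(\xi,\xi'). \tag{7}$$

The inequality uses $6|\Delta\tau||\Delta t|\le\frac14\Lambda(\Delta t)^2+36|\Delta\tau|^2/\Lambda$ and Lemma 5(b).

*Counting.* We use Lemma 4 with $h_\gamma:=\sigma-\ell_\gamma$ and $O_k:=\{\gamma:\ell_\gamma(x_{\gamma_k})<\sigma\}$, for points $\gamma_k=(\xi^k,t^k)\in\Gamma$. All these instances belong to the class of Definition 2, with $M$ depending only on $d$.

On $O_k$, (7) and Lemma 5(a) first give $|\xi-\xi^k|^2<40\sigma\le D^{-4N}$. Applying them again, we get

$$|\xi-\xi^k|^2<40\sigma\theta^{-N},\qquad|t-t^k|^2<4\sigma/\Lambda .$$

Choosing the $\gamma_k$ on a rectangular grid, we obtain disjoint sets $O_k$ whose number is at least a constant multiple of

$$\Big(\frac{\theta^N}\varepsilon\Big)^{d/2}\frac1{\sqrt{\Lambda\varepsilon}}=\frac{\varepsilon^{-(d+1)/2}}{\sqrt{72C}}\Big(\frac{\theta^{d-1}}{\rho^2}\Big)^{N/2}.$$

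By the choice of $N$, this is at least a constant multiple of $\varepsilon^{-(d+1)/2-b}$, where

$$b:=\frac{\ln(\theta^{d-1}/\rho^2)}{8\ln D}>0 .$$

*Separation of the frontiers.* On instance $k$ we have $\varphi_2(x_{\gamma_k})\le0$, so $\eta(t^k)\in\mathcal U_k$. Suppose that on instance $0$ some $x\in A$ satisfied $r(x)\le\eta(t^k)+2\varepsilon\mathbf 1$. Its response is $\zeta\in[0,1]^d$. With $\gamma=(\zeta,t^k)$ we would get

$$\sigma\le\ell_\gamma(x)+\varphi_2(x)=\lambda(\zeta)G\,\big(r_1(x)-t^k\big)+r_2(x)-\eta_2(t^k)\le20\varepsilon,$$

a contradiction. Lemma 4 completes the proof. □

## 6 Conclusions

Under (H1)–(H4), the efficient frontier of $(\mathcal{BMFP})$ is generated within $\varepsilon$ by $O(\varepsilon^{-(p-1+d+q)/2})$ convex programs, without any qualification condition. For a common denominator, this extends the square-root law of convex multiobjective optimization to a nonconvex bilevel class, with an optimal oracle exponent. For two objectives with different denominators and large $d$, the oracle exponent is strictly greater than $(d+1)/2$ and at most $(d+2)/2$.

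Our bounds count convex programs and oracle calls. They do not count the arithmetic needed to discard dominated points from the simplices, whose dimension is at most $p-1+d+q$. We have not determined the exact exponent for $q\ge1$. Followers whose feasible set is not polyhedral, or depends on the leader's decision, are not covered.
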